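# The entropy threshold for exact dimension reduction of smooth regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Paris (2014), a regression function $r$ has *reduced dimension* at most $\ell$ when $r=g\circ h$, where $g$ is $\beta$-Hölder and $h$ belongs to a class $\mathscr H$ and takes values in an $\ell$-dimensional subspace. The maps $h$ may be arbitrarily irregular. Only the metric entropy of $\mathscr H$ is restricted, by a bound of order $\varepsilon^{-s}$. We ask how large $s$ must be for all functions in the unit $\alpha$-Hölder ball of $[0,1]^p$ to have reduced dimension at most $\ell$. For $\alpha>1$, $\beta\ge1$, $1\le\ell<p$ and a large enough Hölder radius for $g$, we prove that the critical exponent is

$$\min\Big\{\frac p\alpha,\ \frac{p\,\theta^*}{\alpha-1}\Big\},\qquad \theta^*=\operatorname{median}\Big\{1-\frac{\ell-1}{\beta(p-1)},\ 1-\frac{\ell-1}{\beta p},\ \beta-\frac\ell p\Big\}.$$

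Above this value, one class $\mathscr H$ serves the whole ball. Below it, every class leaves some function at a positive distance from the model. We also find the critical exponent for functions whose gradient is bounded away from zero, which can be strictly smaller.

**Index Terms** – Dimension reduction, regression, composite functions, metric entropy, near-critical values.

**AMS Classification** – 62G08, 41A46, 26B40.

## 1 Introduction

Let $r(x)=\mathbb E(Y|X=x)$ be the regression function of a real response $Y$ on a predictor $X\in[0,1]^p$. Dimension reduction looks for a map $h$ with few components such that $r$ is a function of $h$. For linear $h$, the smallest possible number of components is a property of $r$. For unrestricted $h$ it carries no information, since one can take $h=r$.

Paris (2014) introduced a model between these extremes. He writes $r=g\circ h$, with a $\beta$-Hölder link $g$ and a reduction $h$ from a class $\mathscr H$. No regularity is asked of $h$, but the entropy of $\mathscr H$ at radius $\varepsilon$ is at most of order $\varepsilon^{-s}$. The reduced dimension $d$ is the smallest dimension spanned by such a reduction. Under further conditions, he estimates $d$ consistently and estimates $r$ at the rate $n^{-\beta/(2\beta+d)}$, up to a logarithm. Juditsky, Lepski and Tsybakov (2009) and Baraud and Birgé (2014) also study estimation under a composite structure.

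The value of $d$ depends on $\mathscr H$. A small value may reveal structure in $r$, or it may only reflect the richness of the class. This suggests the following question, which we have not found in the literature.

*How large must $s$ be before a class $\mathscr H$ can give reduced dimension at most $\ell$ to every function in the unit $\alpha$-Hölder ball?*

The choice $h=r$ shows that $s=p/\alpha$ is enough. In the other direction, the composite class has entropy at most of order $\varepsilon^{-\ell/\beta}+\varepsilon^{-s}$ when $\beta\ge1$. Hence $s\ge p/\alpha$ is necessary if $\ell/\beta<p/\alpha$. This is the counting argument behind the theorem of Vitushkin (1954) on superpositions, in the form given by Kolmogorov and Tikhomirov (1959). It says nothing when $\ell/\beta\ge p/\alpha$. If links of Hölder exponent below one are allowed, a single discontinuous reduction can suffice. Schmidt-Hieber (2021) constructs one for $\alpha\le1$, and observes that it does not transfer higher smoothness to the link.

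We determine the critical value of $s$ for all $\alpha>1$, $\beta\ge1$ and $\ell<p$, when the Hölder radius of the links is large enough. For $\beta\ge3/2$ it equals

$$\min\Big\{\frac p\alpha,\ \frac{p-(\ell-1)/\beta}{\alpha-1}\Big\}.\tag{1.1}$$

For these $\beta$, the exponent of the trivial reduction is therefore optimal exactly when $(\ell-1)/\beta\le p/\alpha$, one dimension beyond the range of the counting argument. Two further regimes appear for smaller $\beta$.

The main difficulty is that an exact identity $r=g\circ h$ constrains the same map $h$ at all scales. Our constructions store an address of $x$ in some coordinates of $h$, and use one more coordinate to absorb the errors made by smoothing the link. For the lower bounds, we show that small entropy forces a single reduction to nearly determine $x$ at many scales. We then count the boxes needed to cover its graph. Where $r$ is constant, a steep link confines the reduction to a hypersurface, whereas a flat link makes it determine $x$ more precisely. Weighing these two effects gives the sharp exponent.

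Section 2 sets up the model. Section 3 treats functions without critical points. Section 4 contains the main results, Theorems 4.1 and 4.2, on the whole Hölder ball. The proofs are in Section 5, and the appendix states the facts we use about semi-algebraic sets.

## 2 Definition of the model

Let $\mathscr X=[0,1]^p$. We assume that the distribution $\mu$ of $X$ has a density bounded below by a positive constant. Euclidean norms are written $|\cdot|$. For $\gamma>0$, let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma$, and set

$$\|f\|_\gamma:=\max_{|k|\le\lfloor\gamma\rfloor}\|\partial^kf\|_\infty+[f]_\gamma,\qquad [f]_\gamma:=\max_{|k|=\lfloor\gamma\rfloor}\sup_{x\ne y}\frac{|\partial^kf(x)-\partial^kf(y)|}{|x-y|^{\gamma-\lfloor\gamma\rfloor}},$$

where $|k|$ is the order of the multi-index $k$.

Let $\mathbf B$ be the open ball of radius $R$ about the origin of $\mathbb R^p$. Let $\mathscr G$ be the class of functions $g$ on $\mathbf B$ with $\|g\|_\beta\le L$, and let $\mathscr H$ be a class of Borel maps from $\mathscr X$ to $\mathbf B$. As in Paris (2014), put

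$$\mathscr H_\ell:=\{h\in\mathscr H:\dim\operatorname{span}h(\mathscr X)\le\ell\},\qquad \mathscr F_\ell:=\{g\circ h:g\in\mathscr G,\ h\in\mathscr H_\ell\}.$$

The reduced dimension of $r$ is $d(r):=\min\{\ell:r\in\mathscr F_\ell\}$, with $\min\emptyset=+\infty$.

We write $H(\varepsilon,\mathscr H,\mu)$ and $H_\infty(\varepsilon,\mathscr H)$ for the logarithms of the covering numbers of $\mathscr H$ in $\mathbb L^2(\mu)$ and in the uniform norm. Given $\ell$ and a set $\mathscr V$ of functions, an exponent $s>0$ is called:

- **attainable** for $\mathscr V$ if, for every $R$, there are constants $A,L_0$ and a class $\mathscr H$ such that $H_\infty(\varepsilon,\mathscr H)\le A\varepsilon^{-s}$ for all $\varepsilon>0$, and $\mathscr V\subset\mathscr F_\ell$ whenever $L\ge L_0$;
- **excluded** for $\mathscr V$ if, for all $R,L,A$ and every class with $H(\varepsilon,\mathscr H_\ell,\mu)\le A\varepsilon^{-s}$ for all $\varepsilon>0$, some $r\in\mathscr V$ is at a positive $\mathbb L^2(\mu)$-distance from $\mathscr F_\ell$.

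Paris uses the supremum of the $\mathbb L^2(Q)$-entropies over finitely supported probabilities $Q$. This supremum is at most $H_\infty(\varepsilon,\mathscr H)$. It is at least $H(3\varepsilon,\mathscr H,\mu)$, by the law of large numbers applied to finite separated sets. All our results therefore hold for his entropy too.

From now on $\alpha>1$, $\beta\ge1$ and $1\le\ell<p$. We study the sets

$$\mathscr W:=\{r:\|r\|_\alpha\le1\},\qquad \mathscr W^\circ:=\{r\in\mathscr W:|\nabla r|\ge1/4\text{ on }\mathscr X\}.$$

The results involve the numbers

$$\theta_1:=1-\frac{\ell-1}{\beta(p-1)},\qquad\theta_2:=1-\frac{\ell-1}{\beta p},\qquad\theta_3:=\beta-\frac\ell p .$$

## 3 Functions without critical points

Set

$$s_\ell^\circ:=\min\Big\{\frac p\alpha,\ \frac{p\,\theta_1}{\alpha-1}\Big\}.$$

We start with the upper bound.

**Theorem 3.1.** *Let $\alpha>1$, $\beta\ge1$ and $1\le\ell<p$. Every $s>s_\ell^\circ$ is attainable for $\mathscr W^\circ$.*

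The ratio $p/(\alpha-1)$ is the entropy exponent of the gradients of functions in $\mathscr W$. For $\theta_1<\theta<1$, our construction turns a description of $\nabla r$ with accuracy $\gamma$ into a description of $h$ with accuracy of order $\gamma^{1/\theta}$. The next result shows that the resulting exponent is sharp.

**Theorem 3.2.** *Let $\alpha>1$, $\beta\ge1$ and $1\le\ell<p$. Every $s\in(0,s_\ell^\circ)$ is excluded for $\mathscr W^\circ$.*

In particular $s_1^\circ=p/\alpha$. A single nonlinear index never needs a smaller entropy exponent than the regression functions themselves, however large $\alpha$ is compared with $\beta$.

## 4 The whole Hölder ball

Since $\theta_1\le\theta_2$, the median of $\theta_1,\theta_2,\theta_3$ is

$$\theta^*=\min\{\theta_2,\max(\theta_1,\theta_3)\}=\max\{\theta_1,\min(\theta_2,\theta_3)\}.\tag{4.1}$$

Set

$$s_\ell:=\min\Big\{\frac p\alpha,\ \frac{p\,\theta^*}{\alpha-1}\Big\}.$$

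**Theorem 4.1.** *Let $\alpha>1$, $\beta\ge1$, $1\le\ell<p$ and $s>s_\ell$. For every $R$, there are constants $A,L_0$ and a class $\mathscr H$ with $H_\infty(\varepsilon,\mathscr H)\le A\varepsilon^{-s}$ for all $\varepsilon>0$ such that, if $L\ge L_0$,*

$$d(r)\le\ell\quad\text{for all } r\in\mathscr W.$$

**Theorem 4.2.** *Let $\alpha>1$, $\beta\ge1$, $1\le\ell<p$ and $0<s<s_\ell$. Let $R,L,A$ be arbitrary, and suppose that $H(\varepsilon,\mathscr H_\ell,\mu)\le A\varepsilon^{-s}$ for all $\varepsilon>0$. Then some $r\in\mathscr W$ satisfies*

$$\inf_{f\in\mathscr F_\ell}\int(r-f)^2\,\mathrm d\mu>0,$$

*and in particular $d(r)>\ell$.*

Each of the three numbers in (4.1) corresponds to a way of storing $x$ in $h(x)$.

- Away from critical points, one variable can be recovered from the others and the value of $r$. It is enough to store $p-1$ variables in $\ell-1$ coordinates, which gives $\theta_1$.
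- Storing all $p$ variables in $\ell-1$ coordinates works everywhere, and gives $\theta_2$.
- Near critical points, all $\ell$ coordinates can be used for storage if the link is nearly flat. This gives $\theta_3$.

For $\beta=1$ we have $\theta^*=\theta_1$. If $(\beta-1)(\beta p-\ell)\ge1$, then $\theta_3\ge\theta_2$ and $\theta^*=\theta_2$. This covers all $\beta\ge3/2$ and yields (1.1).

**Example 4.3.** *For $p=3$ and $\ell=2$, all three regimes occur:*

$$p\,\theta^*=\begin{cases}3-3/(2\beta)&\text{if }1\le\beta\le(5+\sqrt7)/6,\\ 3\beta-2&\text{if }(5+\sqrt7)/6\le\beta\le(5+\sqrt{13})/6,\\ 3-1/\beta&\text{if }\beta\ge(5+\sqrt{13})/6.\end{cases}$$

*Take $\alpha=10$ and $\beta=2$. The counting argument gives no lower bound, and the trivial reduction has exponent $3/10$. The thresholds are $s_2=5/18$ and $s_2^\circ=1/4$.*

The class in Theorem 4.1 can be replaced by its uniform closure. The sets $\mathscr F_1,\dots,\mathscr F_p$ are then compact, as Paris requires. Any consistent estimate of the reduced dimension then returns at most $\ell$ with probability tending to one, for every $r\in\mathscr W$. Conversely, for $s<s_\ell$, the statement $d(r)\le\ell$ is a real restriction on $r\in\mathscr W$, whichever class is used.

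The exponent $p/\alpha$ is always attainable. When $s_\ell<p/\alpha$, we do not decide whether $s_\ell$ itself is attainable.

## 5 Proofs

In this section a *link* is a function on $\mathbb R^\ell$ with finite norm $\|\cdot\|_\beta$. The constants $C$ and $c$ may change from line to line. We use the standard bounds for products, smooth changes of variables and extensions in Hölder spaces, and the inequality $\|f\|_\gamma\le C(\|f\|_\infty+[f]_\gamma)$ on $\mathscr X$. We also use that a $\gamma$-Hölder ball on $\mathscr X$ has uniform entropy at most $C\varepsilon^{-p/\gamma}$ (Kolmogorov and Tikhomirov, 1959).

### 5.1 Proof of Theorem 3.1

Fix $\theta\in(0,1)$ and $a\in(1,\alpha]$. Recall that the closed balls of a given radius partition an ultrametric space. A *family* is a collection of functions $F_\omega$ on $\mathscr X$, indexed by an ultrametric space $(\Omega,D)$, such that

$$\|F_\omega\|_a\le1,\qquad F_\omega(0)=0,\qquad\|\nabla F_\omega-\nabla F_{\omega'}\|_\infty\le D(\omega,\omega').$$

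It is *$K$-representable* on a Borel set $U\subset\mathscr X$ if there are links $g_\omega$ and Borel maps $h_\omega:U\to[0,1]^\ell$ with

$$F_\omega=g_\omega\circ h_\omega\text{ on }U,\qquad\|g_\omega\|_\beta\le K,\qquad\|h_\omega-h_{\omega'}\|_\infty\le KD(\omega,\omega')^{1/\theta}.\tag{5.1}$$

The last inequality is automatic if $D(\omega,\omega')>\delta$ and $K\ge\sqrt\ell\,\delta^{-1/\theta}$. Balls of $\Omega$ of a fixed radius can thus be treated separately.

Representations $(g_i,h_i)$ on finitely many disjoint sets $U_i$ can be *glued*. Fix a smooth function $\chi:\mathbb R^\ell\to[0,1]$ that equals $1$ on $[0,1]^\ell$ and is supported in $(-1,2)^\ell$. Take cubes $u_i+\sigma[0,1]^\ell\subset[0,1]^\ell$ whose concentric triples are disjoint, and put

$$h:=u_i+\sigma h_i\ \text{ on }U_i,\qquad g(u):=\sum_i(\chi g_i)\Big(\frac{u-u_i}\sigma\Big).$$

Then $g\circ h=g_i\circ h_i$ on $U_i$. The summands have disjoint supports, so

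$$\|g\|_\beta\le C_\chi\,\sigma^{-\beta}\max_i\|g_i\|_\beta,\tag{5.2}$$

where $C_\chi\ge1$ does not depend on the number of sets.

**Lemma 5.1.** *Let $\mathscr V\subset\mathscr W$. For a suitable constant $C_1$, the functions $(r-r(0))/C_1$, $r\in\mathscr V$, form a family with the following property. If it is $K$-representable on $\mathscr X$ for some $K$, then $p\theta/(\alpha-1)$ is attainable for $\mathscr V$.*

**Proof** – Let $\Omega$ be this set of functions. Take $C_1$ so large that their $a$-norms and the uniform distances between their gradients are at most $1$. The gradients lie in an $(\alpha-1)$-Hölder ball. By taking common refinements of coverings, we obtain nested partitions $\mathscr P_0=\{\Omega\},\mathscr P_1,\dots$ such that gradients differ by at most $2^{-j}$ within a cell of $\mathscr P_j$, and

$$\ln\#\mathscr P_j\le C\sum_{i\le j}2^{ip/(\alpha-1)}\le C2^{jp/(\alpha-1)}.$$

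Let $D(\omega,\omega')$ be the infimum of the numbers $2^{-j}$ such that $\omega$ and $\omega'$ share a cell of $\mathscr P_j$. This defines a family.

Under (5.1), the maps $h_\omega$ are covered by $\#\mathscr P_j$ sets of uniform diameter at most $K2^{-j/\theta}$. Their uniform entropy is therefore at most $C\varepsilon^{-p\theta/(\alpha-1)}$. It remains to contract $[0,1]^\ell\times\{0\}$ into $\mathbf B$, rescale the links accordingly, multiply them by $C_1$ and add $r(0)$. □

The next lemma is the classical Cantor coding, also used by Schmidt-Hieber (2021).

**Lemma 5.2.** *Let $n,n'\ge1$ be integers and $0<\zeta<n'/n$. There is a Borel map $v:[0,1]^n\to[0,1]^{n'}$ with $|x-y|\le C|v(x)-v(y)|^\zeta$.*

**Proof** – For a large integer $\lambda$, the cube $[0,1]^{n'}$ contains $\lambda^n$ disjoint closed cubes of side $\lambda^{-1/\zeta}$. They generate a self-similar Cantor set. Send $x$ to the point of this set whose address is the sequence of $\lambda$-adic digit vectors of $x$. If the addresses of $x$ and $y$ first differ at place $i+1$, then $|x-y|\le\sqrt n\,\lambda^{-i}$ and $|v(x)-v(y)|\ge c\lambda^{-i/\zeta}$. □

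**Lemma 5.3.** *Let $\beta(1-\theta)<\zeta\le1$. Suppose that a family and a Borel map $v:U\to[0,1]^{\ell-1}$ satisfy*

$$|x-y|\le M\big(|F_\omega(x)-F_\omega(y)|+|v(x)-v(y)|^\zeta\big)\tag{5.3}$$

*for all $\omega$ and all $x,y\in U$. Then the family is $K$-representable on $U$, where $K$ depends only on $M$, the dimensions and the exponents.*

**Proof** – Put $\eta_j:=2^{-j/\theta}$ and $t_j:=\eta_j^{(1-\theta)/\zeta}$. Then $2^{-j}t_j^\zeta=\eta_j$, and $\eta_jt_j^{-\beta}$ decreases geometrically. Choose a representative in each ball of $\Omega$ of radius $2^{-j}$. Given $\omega$, let $F_j$ be the function indexed by the representative of its ball. Then $F_j\to F_\omega$ uniformly. Moreover $F_{j+1}-F_j$ is $2^{-j}$-Lipschitz and vanishes at $0$.

For $j\ge j_0$, we construct smooth functions $G_j$ on $\mathbb R^\ell$ and maps $h_j=(w_j,v)$ such that

$$G_j\circ h_j=F_j\text{ on }U,\qquad|G_j(u)-u_1|\le1,\qquad|\nabla(G_j(u)-u_1)|\le1/2.\tag{5.4}$$

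Start from $G_{j_0}(u)=u_1$ and $w_{j_0}=F_{j_0}$.

If (5.4) holds, then $|w_j|\le2$, and (5.3) gives $|x-y|\le C|h_j(x)-h_j(y)|^\zeta$ on $U$. Hence $F_{j+1}-F_j=\varphi\circ h_j$ on $U$, where $\varphi$ has supremum and $\zeta$-Hölder constant at most $C2^{-j}$. Extend $\varphi$ to $\mathbb R^\ell$ with the same bounds (McShane, 1934). Its mollification $\tilde\varphi$ at scale $t_j$ satisfies

$$\|\tilde\varphi-\varphi\|_\infty\le C\eta_j,\qquad\|\partial^k\tilde\varphi\|_\infty\le C\eta_jt_j^{-|k|}\quad(1\le|k|\le\lfloor\beta\rfloor+1).$$

Thus $\|\tilde\varphi\|_\beta\le C(2^{-j}+\eta_jt_j^{-\beta})$. Set $G_{j+1}:=G_j+\tilde\varphi$. These bounds are summable, and $C$ does not depend on $j_0$. For $j_0$ large, the two inequalities in (5.4) therefore persist at every step.

Since $\partial_1G_{j+1}\ge1/2$, the equation $G_{j+1}(w,v(x))=F_{j+1}(x)$ has a unique solution $w=w_{j+1}(x)$. It is Borel in $x$, and

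$$|w_{j+1}-w_j|\le2\|\tilde\varphi-\varphi\|_\infty\le C\eta_j.$$

The limits $G$ and $h$ satisfy $G\circ h=F_\omega$, $\|G-u_1\|_\beta\le C$ and $\|h-h_j\|_\infty\le C2^{-j/\theta}$. The map $h_j$ depends on $\omega$ only through its ball of radius $2^{-j}$, which gives the last inequality of (5.1). Finally, cut off $G$ outside a neighbourhood of $[-2,2]^\ell$, and map the first coordinate affinely from $[-2,2]$ onto $[0,1]$. □

**Lemma 5.4.** *Let $\theta>\theta_1$ and $\delta>0$. There is a constant $K$ such that every family with $|\nabla F_\omega|\ge\delta$ on a Borel set $U$, for all $\omega$, is $K$-representable on $U$.*

**Proof** – Since $\theta_1<\theta<1$, we have $\ell\ge2$, and we can choose $\zeta$ with $\beta(1-\theta)<\zeta<(\ell-1)/(p-1)$. Put $\delta':=\delta/(3\sqrt p)$ and restrict attention to a ball of $\Omega$ of radius $\delta'$. As $a>1$, we can divide $\mathscr X$ into a bounded number of cubes on which each $\nabla F_\omega$ oscillates by at most $\delta'$.

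If such a cube meets $U$, there is an index $i$ such that $|\partial_iF_\omega|\ge\delta'$ on the whole cube, for all $\omega$ in the ball. Write $x_{-i}$ for the other coordinates of $x$. On this cube,

$$\delta'|x_i-y_i|\le|F_\omega(x)-F_\omega(y)|+\sqrt p\,|x_{-i}-y_{-i}|.$$

Coding $x_{-i}$ by Lemma 5.2 gives (5.3). Apply Lemma 5.3 on each cube and glue. □

**Proof of Theorem 3.1**

The maps $(Rr/2,0,\dots,0)$, $r\in\mathscr W$, with a linear link, show that every $s\ge p/\alpha$ is attainable for $\mathscr W$. If $s_\ell^\circ<s<p/\alpha$, then $\theta:=s(\alpha-1)/p$ lies in $(\theta_1,1)$. Apply Lemmas 5.1 and 5.4 with $a=\alpha$, $U=\mathscr X$ and $\delta=1/(4C_1)$. □

### 5.2 Proof of Theorem 3.2

The two lemmas of this subsection serve both lower bounds. Let $(\mathscr V,f_0)$ be either $(\mathscr W^\circ,x_1/2)$ or $(\mathscr W,0)$. We suppose that $H(\varepsilon,\mathscr H_\ell,\mu)\le A\varepsilon^{-s}$ with $s<p/\alpha$, and that $\mathscr V$ lies in the $\mathbb L^2(\mu)$-closure of $\mathscr F_\ell$. After a change of $A$, the same holds for Lebesgue measure, which we use from now on and denote by $\operatorname{vol}$.

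For each $h\in\mathscr H_\ell$, choose a linear isometry $O_h:\mathbb R^\ell\to\mathbb R^p$ whose range contains $h(\mathscr X)$. Replace $h$ by $O_h^{\top}h$, and $g$ by an extension of $g\circ O_h$ to $\mathbb R^\ell$. The isometries have entropy of order $\ln(1/\varepsilon)$, so the exponent $s$ is unchanged. Next take the $\mathbb L^2$-closure of these maps, which is compact.

By the Arzelà–Ascoli theorem, each $f\in\mathscr V$ now equals $g_f\circ h_f$ almost everywhere. Here the $h_f$ are uniformly bounded $\mathbb R^\ell$-valued maps from a class of entropy at most $C\varepsilon^{-s}$. The links satisfy $\|g_f\|_\beta\le C$, and so have a common Lipschitz constant $L_1$.

Fix $\xi\in(\alpha,p/s)$ and put $\theta:=(\alpha-1)/\xi$. For integers $J$ and $k$, set

$$\Lambda:=k^\xi,\qquad b_j:=k^{-j},\qquad\eta_j:=\Lambda^{-j},\qquad\gamma_j:=b_j^{\alpha-1}=\Lambda^{-\theta j}.$$

The *cubes of level $j$* are the cells of the regular partition of $\mathscr X$ with mesh $b_j$. We shall fix $J$ and let $k\to\infty$. Accordingly, in Sections 5.2 and 5.4, **the constants $C$ and $c$ may depend on $J$ but not on $k$.**

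**Lemma 5.5.** *Given $J$, there are $m\in\mathbb N$ and $c_0>0$ with the following property. For all large $k$, there are a Borel set $E$ with $\operatorname{vol}(E)\ge1/2$, a map $h$ among the $h_f$, and a link $g_0$ with $g_0\circ h=f_0$ on $E$. Moreover, for $1\le j\le J$ and $1\le n\le m$, there are links $g_{jn}$, maps $h_{jn}$ and functions $e_{jn}$ such that:*

*(a) $g_{jn}\circ h_{jn}=f_0+e_{jn}$ and $|h_{jn}-h|\le\eta_j$ on $E$;*

*(b) $e_{jn}$ is $\gamma_j$-Lipschitz on $\mathscr X$;*

*(c) for each cube $B$ of level $j$ and each $i\le p$, there is an $n$ such that $e_{jn}(x)-c_0\gamma_jx_i$ is constant on $E\cap B$.*

*All these links are among the $g_f$, except that we take $g_0=0$ when $f_0=0$.*

**Proof** – Take a smooth function $\psi$ supported in $(0,1)^p$ and equal to $1$ on a set of volume at least $1-1/(8J)$. On a cube $B$ of level $j$ with corner $x_B$, write $y=(x-x_B)/b_j$ and define

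$$\phi_{B,0}:=0,\qquad\phi_{B,i}(x):=c_0b_j^\alpha\,\psi(y)\,y_i\quad(1\le i\le p).$$

Give the cubes of levels $1,\dots,J$ independent labels $I_B$. Each value $1,\dots,p$ has probability $\pi:=1/(8pJ)$, and the label is $0$ otherwise. For $c_0$ small, the sum of the $\phi_{B,I_B}$ over level $j$ is $\gamma_j$-Lipschitz and has $\alpha$-norm at most $1/(4J)$. Hence $f:=f_0+\sum_B\phi_{B,I_B}$ belongs to $\mathscr V$. Put $h:=h_f$, and $g_0:=g_f$ unless $f_0=0$.

For each $j$, partition the class of reductions into at most $e^{H_j}$ cells of $\mathbb L^2$-diameter at most $\eta_j/\ln k$. Since $\xi s<p$, we can take $H_j=o(b_j^{-p})$. Let $Z_j$ be the cell containing $h$.

Redraw the labels of level $j$ independently $m$ times, from their conditional law given $Z_j$ and the labels of the other levels. This gives functions $f_{jn}\in\mathscr V$. Let $(g_{jn},h_{jn})$ be their representations and $e_{jn}$ their parts of level $j$. By construction $h_{jn}\in Z_j$.

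Let $\pi_{B,i}$ be the probability of $I_B=i$ under this conditional law. Given the other levels, the labels of level $j$ are independent, so the sum of their mutual informations with $Z_j$ is at most $H_j$. By the inequalities of Pinsker and Jensen, the average over $B$ of $\mathbb E|\pi_{B,i}-\pi|$ is at most $(H_jb_j^p/2)^{1/2}=o(1)$. The expected proportion of cubes that receive the label $i$ in none of the $m$ draws is thus at most $(1-\pi)^m+o(1)$. Choose $m$ with $pJ(1-\pi)^m\le1/8$.

Let $E$ be the set of points $x$ at which all these representations hold and such that, for every $j$ and for the cube $B$ of level $j$ containing $x$:

1. the original label of $B$ is $0$;
2. $\psi(y)=1$;
3. each of $1,\dots,p$ occurs among the redrawn labels of $B$;
4. $|h_{jn}(x)-h(x)|\le\eta_j$ for all $n$.

These conditions remove expected volumes of at most $1/8$, $1/8$, $1/8+o(1)$ and $Jm/(\ln k)^2$ respectively. Some outcome therefore has $\operatorname{vol}(E)\ge1/2$. Conditions 1 and 4 give (a), the choice of $c_0$ gives (b), and conditions 2 and 3 give (c). □

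We now cover the graph of $h$ scale by scale. Fix $\nu$ with $0\le\nu\le\beta-1$ and $\nu<\theta$, and an integer $q\ge1/(\theta-\nu)$. Consider a set $E'\subset E$ and numbers

$$K_0=1,\qquad K_j=\Lambda^{-\delta_j}K_{j-1},\qquad\delta_j\in[0,\nu],$$

with the following property:

$$g_0\text{ and }g_{jn}\text{ are }L_1K_j\text{-Lipschitz on }\{u:|u-h(x)|\le\eta_j\},\quad\text{for all }x\in E',\ j,\ n.\tag{5.5}$$

The choice $\nu=0$, $E'=E$ always qualifies. Put

$$t_j:=(K_j\eta_j)^{1/\beta},\qquad\rho_j:=t_j^\beta/\gamma_{j+q}.$$

Both numbers are at least $\eta_j$. Also

$$\lambda_j:=\max\Big\{\frac{t_j}{t_{j+1}},\frac{\rho_j}{\rho_{j+1}}\Big\}=\Lambda^{\tau(\delta_{j+1})},\qquad\tau(\delta):=\max\Big\{\frac{1+\delta}\beta,\ 1-\theta+\delta\Big\}\le1.$$

A *$j$-piece* is a set $S\subset E'$ with $\operatorname{diam}S\le\rho_j$ and $\operatorname{diam}h(S)\le t_j$. Let $N_j$ be the least number of $j$-pieces that cover $E'$. Trivially,

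$$N_j\le C\Lambda^{(\ell+p)j}.\tag{5.6}$$

We have $\rho_j/b_j\le\Lambda^{q\theta-j(1-\alpha/\xi)}$. So there is an index $j_0\ge1$, independent of $J$ and $k$, such that $\rho_j\le b_j$ for $j\ge j_0$. The next lemma loses only a constant at each scale, a device taken from Yomdin (1987).

**Lemma 5.6.** *For $j_0\le j<J$, we have $N_{j+1}\le C\lambda_j^{\ell}N_j$.*

**Proof** – A $j$-piece meets a bounded number of cubes of level $j$. It is therefore enough to subdivide a nonempty $j$-piece $S$ contained in one of them. Fix $x_0\in S$, and let $Q$ be the closed ball of radius $2t_j$ about $h(x_0)$.

Let $x\in S$ and $|u-h(x)|\le\eta_j$, so that $u\in Q$. By (a) and (5.5),

$$|(g_{jn}-g_0)(u)-e_{jn}(x)|\le3L_1K_j\eta_j=3L_1t_j^\beta.$$

For each $i\le p$, take the index $n$ given by (c), and replace $g_{jn}-g_0$ by its Taylor polynomial of degree $\lfloor\beta\rfloor$ at $h(x_0)$. The error on $Q$ is at most $Ct_j^\beta$. Subtract the constant in (c) and divide by $c_0\gamma_j$. This produces a polynomial map $\mathbf P:\mathbb R^\ell\to\mathbb R^p$ with

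$$|\mathbf P(u)-x|\le Ct_j^\beta/\gamma_j=C\Lambda^{-q\theta}\rho_j\le C\rho_j/\Lambda\qquad(x\in S,\ |u-h(x)|\le\eta_j).\tag{5.7}$$

In the coordinates $\big((u-h(x_0))/t_j,\ (x-x_0)/\rho_j\big)$, the set $\{(h(x),x):x\in S\}$ thus lies within $C/\Lambda$ of a bounded part of the graph of $\mathbf P$. This graph has dimension $\ell$. Since $\lambda_j\le\Lambda$, Corollary A.2 covers the set by $C\lambda_j^\ell$ sets of diameter at most $1/\lambda_j$. Each of them defines a $(j+1)$-piece. □

**Proof of Theorem 3.2**

Suppose that some $s<s_\ell^\circ$ is not excluded. Take $f_0=x_1/2$, and $\xi$ so close to $p/s$ that $\theta<\theta_1$. Use $\nu=0$ and $E'=E$.

Since $x_1=2g_0(h(x))$ on $E$, the coordinate $x_1$ varies by at most $2L_1t_J$ on a $J$-piece. The outer volume of a $J$-piece is therefore at most

$$C\min(t_J,\rho_J)\,\rho_J^{p-1}\le C\Lambda^{pq-J\tau(0)-J(p-1)(1-\theta)}.$$

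By (5.6) and Lemma 5.6,

$$\frac12\le\operatorname{vol}(E)\le C\Lambda^{(\ell+p)j_0+pq+J[(\ell-1)\tau(0)-(p-1)(1-\theta)]}.$$

The bracket is negative, because $\theta<\theta_1$ and $\ell<p$. Fix $J$ so large that the whole exponent is negative. Letting $k\to\infty$ gives a contradiction. □

### 5.3 Proof of Theorem 4.1

We return to the notation of Section 5.1. The first lemma is a parametrized form of the bound of Yomdin (1983) on near-critical values.

**Lemma 5.7.** *There is a constant $C_0=C_0(a,p)$ with the following property. Let $\lambda\ge2$ be an integer, $\delta:=\lambda^{1-a}$ and $\|F_*\|_a\le1$. Then $\{|\nabla F_*|\le2\delta\}$ is covered by the images of at most $C_0\lambda^p$ maps $\Psi:\mathscr X\to\mathscr X$. Each is $(C_0/\lambda)$-Lipschitz and satisfies*

$$\|F\circ\Psi-F(\Psi(0))\|_a\le C_0\lambda^{-a}$$

*for every $F$ with $\|F\|_a\le1$ and $\|\nabla F-\nabla F_*\|_\infty\le\delta$.*

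**Proof** – Divide $\mathscr X$ into $\lambda^p$ cubes and consider one of them, $x_B+\mathscr X/\lambda$. Let $P$ be the Taylor polynomial of degree $\lfloor a\rfloor$ of $y\mapsto F_*(x_B+y/\lambda)$ at $0$. For $F$ as in the statement, put $T_F(y):=F(x_B+y/\lambda)-P(y)$. Then $\|\nabla T_F\|_\infty\le C\lambda^{-a}$ and $[T_F]_a\le\lambda^{-a}$, whence

$$\|T_F-T_F(0)\|_a\le C\lambda^{-a}.\tag{5.8}$$

At the points to be covered, $|\nabla P(y)|\le C_2\lambda^{-a}$. Apply Theorem A.1 to

$$\{(y,\lambda^a\nabla P(y)):y\in\mathscr X,\ |\nabla P(y)|\le C_2\lambda^{-a}\}.$$

This set is the union of the images of a bounded number of maps $(\phi,\phi')$ on $\mathscr X$, with bounded derivatives up to order $\lfloor a\rfloor+2$. Since $\nabla(P\circ\phi)=\lambda^{-a}(\mathrm D\phi)^\top\phi'$, we get $\|P\circ\phi-P(\phi(0))\|_a\le C\lambda^{-a}$. Together with (5.8), this proves the claim for $\Psi:=x_B+\phi/\lambda$. □

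We now iterate this decomposition. The resulting nested cubes, on which the link becomes flatter and flatter, follow the example of Whitney (1935).

**Lemma 5.8.** *Suppose that $\theta>\theta_1$ and that $z:=(a-1)/\theta$ satisfies $p/\ell<z<1/(\beta-\theta)$. Then there is a constant $K$ such that every family is $K$-representable on $\mathscr X$.*

**Proof** – Put

$$\sigma:=\lambda^{-z},\qquad\delta:=\lambda^{1-a}=\sigma^\theta,\qquad\kappa:=C_0\lambda^{-a}.$$

We have $z\ell>p$ and $a=1+\theta z>\beta z$. We can therefore fix $\lambda$ so large that $[0,1]^\ell$ contains at least $C_0\lambda^p+1$ cubes of side $\sigma$ with disjoint triples, and that $C_\chi\sigma^{-\beta}\kappa\le1/2$.

Consider a family and a ball $\Omega'$ of radius $\delta$ in its index space. Choose a member $F_*$ indexed by this ball, and let $\Psi_1,\Psi_2,\dots$ be the maps of Lemma 5.7. On $U_0:=\{|\nabla F_*|>2\delta\}$ we have $|\nabla F_\omega|\ge\delta$ for all $\omega\in\Omega'$. By Lemma 5.4, these functions are $K'$-representable on $U_0$, with $K'$ independent of the family.

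Partition $\mathscr X\setminus U_0$ into Borel sets $U_i\subset\Psi_i(\mathscr X)$. Let $\Psi_i^-$ be a Borel right inverse of $\Psi_i$, for instance the lexicographically smallest preimage. The functions

$$F^i_\omega:=\big(F_\omega\circ\Psi_i-F_\omega(\Psi_i(0))\big)/\kappa,\qquad\omega\in\Omega',$$

form a family for the ultrametric $D/\delta$, because $C_0/(\lambda\kappa)=1/\delta$. We call it a child of the original family. Make all these choices once, for the given family and for each of its descendants.

For all these families, we define pairs $(g^n_\omega,h^n_\omega)$ by induction on $n$, starting from $(0,0)$. For $\omega\in\Omega'$, the pair of rank $n+1$ is obtained by gluing, at scale $\sigma$, the representation on $U_0$ with the pairs

$$\big(F_\omega(\Psi_i(0))+\kappa g_\omega^{i,n},\ \ h_\omega^{i,n}\circ\Psi_i^-\big)\quad\text{on }U_i.$$

Here $(g^{i,n}_\omega,h^{i,n}_\omega)$ is the pair of rank $n$ of the $i$-th child.

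Let $K:=\max\{2C_\chi\sigma^{-\beta}(K'+1),\ \sqrt\ell/\sigma\}$. We claim that

$$\|F_\omega-g^n_\omega\circ h^n_\omega\|_\infty\le\kappa^n,\qquad\|g^n_\omega\|_\beta\le K,\qquad\|h^n_\omega-h^n_{\omega'}\|_\infty\le KD(\omega,\omega')^{1/\theta}.$$

These bounds hold for $n=0$. The first one passes from $n$ to $n+1$ by construction. The second follows from (5.2), since $C_\chi\sigma^{-\beta}(K'+1+\kappa K)\le K$. The third is automatic if $\omega$ and $\omega'$ lie in different balls. If they lie in the same ball, the difference is at most $\sigma K'D^{1/\theta}$ on $U_0$, and at most $\sigma K(D/\delta)^{1/\theta}=KD^{1/\theta}$ on each $U_i$.

The same induction gives $\|h^{n+1}_\omega-h^n_\omega\|_\infty\le\sqrt\ell\,\sigma^n$ and $\|g^{n+1}_\omega-g^n_\omega\|_\infty\le K\kappa^n$. The pairs thus converge uniformly, and their limits satisfy (5.1). □

**Proof of Theorem 4.1**

As before, we may assume $s_\ell<s<p/\alpha$. Then $\theta:=s(\alpha-1)/p$ satisfies $\theta^*<\theta<1-1/\alpha$. By (4.1), one of two cases occurs.

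If $\theta>\theta_2$, choose $\zeta$ with $\beta(1-\theta)<\zeta<(\ell-1)/p$, and code all of $x$ by Lemma 5.2. Then (5.3) holds on $\mathscr X$ for every family. Lemmas 5.3 and 5.1 give the result.

If $\theta>\max(\theta_1,\theta_3)$, then $1/\alpha<1-\theta\le\beta-\theta<\ell/p$. It follows that $(\alpha-1)/\theta>\alpha>p/\ell$ and that $1/(\beta-\theta)>p/\ell$. Some $a\in(1,\alpha]$ therefore satisfies the condition of Lemma 5.8. That lemma and Lemma 5.1 give the result. □

### 5.4 Proof of Theorem 4.2

Suppose that some $s<s_\ell$ is not excluded for $\mathscr W$. By Theorem 3.2 and (4.1),

$$\theta_1\le s(\alpha-1)/p<\min(\theta_2,\theta_3).$$

In particular $\beta>1$, since $\theta_3<\theta_1$ when $\beta=1$. The links are thus continuously differentiable.

We use Section 5.2 with $f_0=0$ and $g_0=0$, and with $\xi$ so close to $p/s$ that $\theta<\min(\theta_2,\theta_3)$. Since $\theta<\theta_3$ and $\ell<p$, we can fix $\nu>0$ with

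$$\theta-1+\ell/p<\nu<\min(\theta,\beta-1).\tag{5.9}$$

We choose the numbers $K_j$ according to the slopes of the links. For $x\in E$, let

$$\kappa_j(x):=L_1^{-1}\max_{n\le m}\ \max_{|u-h(x)|\le\eta_j}|\nabla g_{jn}(u)|\in[0,1].$$

Round $\max(\kappa_j(x),\Lambda^{-J})$ up to a power of two. There is a set $E'\subset E$ with

$$\operatorname{vol}(E')\ge c(\ln\Lambda)^{-J}\tag{5.10}$$

on which the rounded values are constants $\bar\kappa_1,\dots,\bar\kappa_J$. Put

$$K_0:=1,\qquad K_j:=\max\{\Lambda^{-\nu}K_{j-1},\ \bar\kappa_j,\ \bar\kappa_{j+1},\dots,\bar\kappa_J\}.$$

Then $K_j=\Lambda^{-\delta_j}K_{j-1}$ with $\delta_j\in[0,\nu]$, and (5.5) holds.

We have $t_j\ge\Lambda^{-j(1+\nu)/\beta}$ and $1+\nu<\beta$. We can therefore enlarge $j_0$, independently of $J$ and $k$, so that

$$\Lambda^{q\nu}\eta_j\le t_j/\Lambda\qquad(j\ge j_0).\tag{5.11}$$

The key point is that the covering gains one dimension unless the slopes decrease at the maximal rate.

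**Lemma 5.9.** *If $k$ is large, $j_0\le j\le J-q$ and $\delta_{j+q}<\nu$, then $N_{j+1}\le C\lambda_j^{\ell-1}N_j$.*

**Proof** – Put $K':=K_{j+q}$, so that $\Lambda^{-q\nu}K_j\le K'\le K_j$. Since $\delta_{j+q}<\nu$, we have $K'=\bar\kappa_i$ for some $i\ge j+q$. Also $K'\ge\Lambda^{-\nu J}>2\Lambda^{-J}$, so $\kappa_i(x)\ge K'/2$ on $E'$.

Take $S$, $x_0$, $Q$ and $\mathbf P$ as in the proof of Lemma 5.6. By first splitting the piece into $m$ parts, we may assume that the same index $n$ attains the maximum in $\kappa_i(x)$ for all $x\in S$. Each $x\in S$ then has a point $u_x$ with

$$|u_x-h(x)|\le\eta_i,\qquad|\nabla g_{in}(u_x)|\ge L_1K'/2.$$

The link $g_{in}$ is almost constant on these points. Indeed, by (a), (b) and (5.5),

$$|g_{in}(u_x)-e_{in}(x_0)|\le2L_1K_i\eta_i+\gamma_i\rho_j\le Ct_j^\beta.$$

Let $\Pi$ be the Taylor polynomial of degree $\lfloor\beta\rfloor$ of $g_{in}$ at $h(x_0)$. On $Q$, replacing a link by its Taylor polynomial changes its values by at most $Ct_j^\beta$. By (5.11), it changes its gradient by at most

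$$Ct_j^{\beta-1}=CK_j\eta_j/t_j\le CK'/\Lambda.$$

We apply this to $g_{in}$ and to the links that define $\mathbf P$. The latter have gradients at most $L_1K_j$ at $u_x$, because $\eta_i\le\eta_j$. For large $k$ and suitable constants, each $u_x$ therefore belongs to one of the compact sets

$$Y_o:=\Big\{u\in Q:\ |\Pi(u)-e_{in}(x_0)|\le Ct_j^\beta,\ \ |\partial_o\Pi(u)|\ge cK',\ \ |\mathrm D\mathbf P(u)|\le CK_j/\gamma_j\Big\},\quad1\le o\le\ell.$$

Starting from $u_x\in Y_o$, move in the $o$-th coordinate direction for as long as the path stays in $Y_o$. The segment ends at a point $u_x^*$ of the boundary $\partial Y_o$. On this segment $\partial_o\Pi$ has constant sign, so

$$|u_x^*-u_x|\le Ct_j^\beta/K'\le C\Lambda^{q\nu}\eta_j\le Ct_j/\Lambda.$$

The bound on $\mathrm D\mathbf P$ along the segment and the inequality $q(\theta-\nu)\ge1$ give

$$|\mathbf P(u_x^*)-\mathbf P(u_x)|\le C\Lambda^{q\nu}t_j^\beta/\gamma_j=C\Lambda^{-q(\theta-\nu)}\rho_j\le C\rho_j/\Lambda.$$

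Combining these estimates with (5.7) and (5.11), we obtain

$$|h(x)-u_x^*|\le Ct_j/\Lambda,\qquad|x-\mathbf P(u_x^*)|\le C\rho_j/\Lambda.$$

In the last step of the proof of Lemma 5.6, we may thus replace the graph of $\mathbf P$ by its part above $\bigcup_o\partial Y_o$. This part is semi-algebraic, of bounded complexity and of dimension at most $\ell-1$. Corollary A.2 completes the proof. □

**Proof of Theorem 4.2**

Put $V_j:=N_j\rho_j^p$, so that $\operatorname{vol}(E')\le V_j$. Define

$$\Phi(\delta):=(\ell-1)\tau(\delta)-p(1-\theta+\delta).$$

Since $\lambda_j\le\Lambda$, Lemmas 5.6 and 5.9 give, for $j_0\le j<J-q$,

$$V_{j+1}\le C\Lambda^{\Phi(\delta_{j+1})+\mathbf 1\{\delta_{j+q}=\nu\}}\,V_j.\tag{5.12}$$

The function $\Phi$ is convex. We have $\Phi(0)<0$, because $\theta<\theta_2$ and $\ell<p$. By (5.9),

$$\Phi(\nu)+1\le\ell-p(1-\theta+\nu)<0.$$

Hence there is $\varepsilon_0>0$, independent of $J$ and $k$, such that

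$$\Phi(\delta)+\mathbf 1\{\delta=\nu\}\le-\varepsilon_0\qquad\text{for all }\delta\in[0,\nu].$$

Multiply the inequalities (5.12). Replacing $\delta_{j+q}$ by $\delta_{j+1}$ in the indicators changes their sum by at most $q$. Using (5.6), (5.10) and $\rho_{j_0}\le1$, we find

$$c(\ln\Lambda)^{-J}\le V_{J-q}\le C\Lambda^{(\ell+p)j_0+q-\varepsilon_0(J-q-j_0)}.$$

Fix $J$ so large that the exponent on the right is negative. Letting $k\to\infty$ gives a contradiction. □

## A Semi-algebraic sets

A subset of $\mathbb R^N$ is semi-algebraic of *complexity at most $M$* if it is a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$. The coefficients are unrestricted. The boundary of a closed semi-algebraic set has dimension at most $N-1$, and its complexity is bounded in terms of $M$ and $N$. The graph of a polynomial map above a semi-algebraic set has the same dimension as that set. See Bochnak, Coste and Roy (1998).

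The following result is the algebraic lemma of Yomdin (1987) and Gromov (1987). Burguet (2008) gives a complete proof.

**Theorem A.1.** *For all integers $N,M,k\ge1$ and $n\ge0$, there is a constant $C$ with the following property. Every compact semi-algebraic set $Z\subset[-M,M]^N$ of dimension at most $n$ and complexity at most $M$ is the union of the images of at most $C$ maps $[0,1]^n\to Z$ of class $\mathscr C^k$, whose partial derivatives of order at most $k$ are bounded by $C$.*

The theorem is often stated for open cubes. The version above follows by applying it with $k+1$ and extending the maps by continuity. Subdividing $[0,1]^n$ into small cubes gives the following consequence.

**Corollary A.2.** *For every $\lambda\ge1$, such a set $Z$ is covered by at most $C\lambda^n$ sets of diameter at most $1/\lambda$. The same holds for its $(M/\lambda)$-neighbourhood. The constant $C$ depends only on $N$, $M$ and $n$.*
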